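\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,bbm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bS}{\bm{\Sigma}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Deterministic Polynomial-Time Computation of the Joint Tails of a Fixed Number of Gaussian Quadratic Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
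\maketitle

\begin{abstract}
Simulation estimates a tail probability at a cost that is exponential in the number of correct digits. We show that this cost can be avoided for semialgebraic events that depend on a Gaussian vector through a fixed number $k$ of quadratic forms. For rational data, a deterministic algorithm computes the probability of such an event to $n$ significant bits in time polynomial in $n$ and in the length of the input. The dimension is part of the input. The forms may be indefinite, non-central and non-commuting, and the probability may be arbitrarily small. The same conclusion holds for the volume of an intersection of $k$ ellipsoids. The result is theoretical: the degree of the polynomial is large and depends on $k$. Under the Exponential Time Hypothesis, the degree for general forms must grow at least linearly in $k$.
\end{abstract}

\begin{IEEEkeywords}
Gaussian quadratic forms, joint tails, relative error, change of measure, polynomial time.
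\end{IEEEkeywords}

\section{Introduction}
Received powers, interference levels and many test statistics are quadratic forms in a Gaussian vector $\bX\in\RR^N$ \cite{AGMA}. The event of interest often involves several of them at once. A receiver that selects the best of a few correlated arrays is in outage when a few positive forms are all small. The outage of a multi-antenna link is a polynomial inequality in the entries of a Gram matrix. These probabilities are small, so they are needed with a small relative error $\varepsilon$.

For a single form, the classical methods invert the characteristic function \cite{Imhof,Davies}. They control the absolute error, and recent benchmarks show how they lose relative accuracy in the far tail \cite{Survey}; see \cite{Das} for methods aimed at that regime. They start by diagonalizing the form. Two or more forms usually cannot be diagonalized together with the covariance matrix, so they do not reduce to sums of independent variables in this way.

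Importance sampling (IS) addresses the relative error directly. Ben Issaid, Alouini and Tempone \cite{BAT} estimate the left tail of one positive form by shifting the Gaussian law and shrinking its variance. Their estimator has bounded relative error as the threshold vanishes, with a bound that is exponential in $N$. They stress two goals: the effort needed for a given accuracy should be known in advance, and accuracy should persist for very small probabilities. Later estimators cover outage events of combining receivers \cite{GSC} and Gaussian events with a unique non-degenerate most likely point \cite{LRSS,WKT}. All of them use on the order of $\varepsilon^{-2}$ samples.

Worst-case guarantees are known in some cases. Relative error $\varepsilon$ can be reached in time polynomial in $N$ and $1/\varepsilon$ for convex events, by random walks \cite{AK}, and for one quadratic inequality \cite{CDS}. For a fixed number of quadratic inequalities, the deterministic algorithm of \cite{DDS} reaches any fixed absolute error in polynomial time. These running times are not polynomial in $\log(1/\varepsilon)$. The algorithm of \cite{LMS} computes the volume of a fixed compact semialgebraic set in time nearly linear in the number of digits, but has no polynomial bound in the dimension. Finally, Barvinok \cite{Barv93} and Grigoriev and Pasechnik \cite{GP} showed that one can decide in polynomial time whether a set defined by a fixed number of quadratic forms is empty. We show that such a set can also be measured in polynomial time.

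\textbf{Contributions:} Fix the number $k$ of forms and assume rational data.
$(i)$ For arbitrary forms and any semialgebraic condition on their values, we compute the probability with relative error $\varepsilon$, deterministically, in time polynomial in the input length and $\log(1/\varepsilon)$ (Theorem~\ref{main}). To our knowledge, no polynomial-time algorithm was known in this generality, even a randomized one with $\varepsilon=1/2$.
$(ii)$ For the joint left tail of positive forms, which for $k=1$ is the problem of \cite{BAT}, the exponent of the input length is an absolute constant. The exponent that depends on $k$ applies only to the logarithms of $1/\varepsilon$, of $N$ and of the non-centrality (Theorem~\ref{positive}).
$(iii)$ Under the Exponential Time Hypothesis, the exponent in $(i)$ must grow at least linearly in $k$ (Proposition~\ref{hard}).
The exponents given by our proofs are large, and we do not claim a practical method.

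Section~\ref{setting} states the problem and approximates the joint characteristic function by an expression whose size does not depend on $N$. Section~\ref{review} reviews three known tools. Section~\ref{scheme} builds the algorithm and proves the theorems. Section~\ref{apps} gives applications and the lower bound. Bold letters stand for vectors and matrices.

\section{Problem Setting}\label{setting}
Let $\bX\in\RR^N$ be Gaussian with mean $\bmu$ and positive definite covariance $\bS_X$. Let $\bq=(q_1,\dots,q_k)$ consist of polynomials of degree at most two. Let $B\subset\RR^k$ be semialgebraic, that is, given by a Boolean combination of sign conditions on finitely many polynomials. We want
\begin{equation}\label{P}
P=\PP(\bq(\bX)\in B).
\end{equation}
All coefficients are rational, and a polynomial is written by listing all its coefficients up to its degree. A semialgebraic function is given by a description of its graph. The \emph{size} of an object is the bit length of its description, and $s\ge N$ denotes the size of the whole input. Time means bit operations. Since $P$ can be doubly exponentially small in $s$, computing $P$ \emph{to $n$ significant bits} means deciding whether $P=0$ and, if it is not, computing $\log P$ to within $2^{-n}$.

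The number $k$ is fixed. The constants in $O(\cdot)$ and the polynomials $\poly(\cdot)$ may depend on $k$ and on nothing else. The letter $C$ denotes absolute constants.

Let $\bY=(Y_1,\dots,Y_k)$ consist of rational quadratic polynomials in $\bX$ with
\begin{equation}\label{normal}
\EE Y_j=0,\qquad \operatorname{Var}Y_j\le1,
\end{equation}
and let $\varphi(\bth)=\EE e^{\ii\bth^T\bY}$. Write $\bX=\bmu+\bS_X^{1/2}\bm Z$ with $\bm Z$ standard Gaussian. Then
\[
\bth^T\bY=\tfrac12(\bm Z^T\bA\bm Z-\tr\bA)+\bm b^T\bm Z,
\]
where the symmetric matrix $\bA$ and the vector $\bm b$ are linear in $\bth$. For a given real $\bth$, let $\lambda_i$ be the eigenvalues of $\bA$ and $b_i$ the coordinates of $\bm b$ in an orthonormal eigenbasis. We have
\begin{equation}\label{cf}
\log\varphi(\bth)=-\frac12\sum_i\left[\log(1-\ii\lambda_i)+\ii\lambda_i+\frac{b_i^2}{1-\ii\lambda_i}\right],
\qquad v:=\sum_i\left(\frac{\lambda_i^2}2+b_i^2\right)\le\|\bth\|_1^2 .
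\end{equation}

The Taylor series of $\log\varphi$ can be computed from traces of matrix products; such traces are used in a related way in \cite{Barv20}. That series converges only near the origin, whereas we need exponentially large frequencies. We therefore expand a numerator and a denominator separately, as in Fredholm's theory. Short expansions turn out to be accurate wherever $\varphi$ is not negligible.

\begin{proposition}\label{compress}
Assume \eqref{normal}, let $\ell\ge2$ be an integer, and put $M=2^\ell$. In time $s^C\poly(\ell)$ one can compute a semialgebraic set $\Omega\subset\{\|\bth\|_1\le M\}$ and a complex rational function $\Psi$, both of size $\poly(\ell)$, such that $|\Psi|=O(M^2)$ on $\Omega$ and
\[
\big|\varphi(\bth)-\one_\Omega(\bth)e^{\Psi(\bth)}\big|=O(1/M)\qquad\text{for }\|\bth\|_1\le M .
\]
\end{proposition}

\begin{proof}
Define $\Delta(\bth)=\det(\bm I+\bA^2)=\prod_i(1+\lambda_i^2)$ and
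\begin{equation}\label{R}
R(\bth)=\bth^T\nabla\log\varphi(\bth)=-\frac12\sum_i\left[\frac{\lambda_i^2}{1-\ii\lambda_i}+\frac{b_i^2(2-\ii\lambda_i)}{(1-\ii\lambda_i)^2}\right].
\end{equation}
For real $\bth$ we have $|R|\le v$ and $|\varphi|\le\Delta^{-1/4}$. By Cramer's rule, $H=\Delta^2R$ is a polynomial in $\bth$. Let $\Delta_m$ and $H_m$ be the parts of $\Delta$ and $H$ of degree at most $m=50\ell$.

\emph{Step 1: truncation.} For complex $z$,
\[
H(z\bth)=-\frac{z^2}2\sum_i\big[\lambda_i^2(1-\ii z\lambda_i)+b_i^2(2-\ii z\lambda_i)\big](1+\ii z\lambda_i)^2\prod_{l\ne i}(1+z^2\lambda_l^2)^2 .
\]
On $|z|=2$ we have $|1+z^2\lambda^2|\le(1+\lambda^2)^4$, $|1\pm\ii z\lambda|^2\le5(1+\lambda^2)$ and $|2-\ii z\lambda|^2\le8(1+\lambda^2)$. Hence $|\Delta(z\bth)|\le\Delta(\bth)^4$ and $|H(z\bth)|\le45v\Delta(\bth)^8$. Cauchy's estimate in $z$ gives, at every real $\bth$,
\begin{equation}\label{trunc}
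|\Delta-\Delta_m|\le2^{-m}\Delta^4,\qquad |H-H_m|\le45\cdot2^{-m}v\Delta^8 .
\end{equation}
The homogeneous parts of $\Delta$ are the elementary symmetric functions of the $\lambda_i^2$, so they are non-negative. Thus $1\le\Delta_m\le\Delta$, and both functions are non-decreasing along rays from the origin.

\emph{Step 2: computation.} As power series in $\bth$,
\[
\log\Delta=\sum_{r\ge1}\frac{(-1)^{r-1}}r\tr\bA^{2r},\qquad
R=-\frac12\sum_{r\ge0}\ii^r\big[\tr\bA^{r+2}+(r+2)\bm b^T\bA^r\bm b\big].
\]
Let $\bm G$ and $\bm g$ be the Hessian and the gradient at $\bmu$ of $\bth^T\bY$ as a function of $\bX$. They are linear in $\bth$ with rational coefficients, and
\[
\tr\bA^r=\tr(\bS_X\bm G)^r,\qquad \bm b^T\bA^r\bm b=\bm g^T(\bS_X\bm G)^r\bS_X\bm g .
\]
The coefficients of $(\bS_X\bm G)^r$ for all $r\le m$ are obtained recursively with at most $k(m+1)^k$ matrix products. So $\Delta_m$ and $H_m$ are computed exactly in time $s^C\poly(\ell)$.

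On $\|\bth\|_1\le1$ we have $v\le1$ and $\Delta\le e^2$, so $\Delta_m$ and $H_m$ are $O(1)$ there. Their coefficients are therefore at most $2^{O(m)}$ in modulus. Rounding them to $O(\ell^2)$ binary places gives polynomials $\tilde\Delta,\tilde H$ of size $\poly(\ell)$ that are within $M^{-12}$ of $\Delta_m,H_m$ on $\|\bth\|_1\le M$. In particular $\tilde\Delta\ge1/2$ there.

\emph{Step 3: the set $\Omega$.} Put $\Omega=\{\|\bth\|_1\le M,\ \tilde\Delta(\bth)\le M^4\}$. At the other points of the ball, $\Delta\ge M^4-1$ and so $|\varphi|\le2/M$.

If $\bth\in\Omega$, then $\Delta(\bth)<2M^4$. Otherwise $\Delta(z\bth)=2M^4$ for some $z\in(0,1]$, and \eqref{trunc} gives the contradiction
\[
\Delta_m(\bth)\ge\Delta_m(z\bth)\ge2M^4-16M^{-34}>M^4+1 .
\]
Consequently, at every point $z\bth$ with $\bth\in\Omega$ and $0\le z\le1$, both $\tilde\Delta-\Delta$ and $\tilde H-H$ are $O(M^{-12})$. At these points $\tilde R=\tilde H/\tilde\Delta^2$ satisfies
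\begin{equation}\label{Rerr}
\tilde R-R=\frac{(\tilde H-H)+R(\Delta^2-\tilde\Delta^2)}{\tilde\Delta^2}=O(M^{-6}).
\end{equation}

\emph{Step 4: integration along rays.} We have $\log\varphi(\bth)=\int_0^1u(z)\,dz$ with $u(z)=R(z\bth)/z$. The poles of $u$ are purely imaginary for every $\bth$, which allows one quadrature rule to serve all $\bth$. In the sector $|\arg z|\le\pi/3$ we have $|1-\ii z\lambda|\ge1/2$, and \eqref{R} gives $|u(z)|\le3|z|M^2$. So the interval $[0,M^{-2}]$ contributes $O(M^{-2})$.

Split $[M^{-2},1]$ into $2\ell$ intervals $[a,2a]$. The disc of radius $a$ about $3a/2$ lies in the sector, and $|u|\le4M^2$ on it. Hence $u$ is within $8M^{-2}$ of a polynomial of degree less than $4\ell$ on $[a,2a]$. The Gauss--Legendre rule with $2\ell$ nodes integrates that polynomial exactly and has positive weights. Using it on each interval gives a total error $O(M^{-2})$. Since $|u'|\le8M^4$ on these intervals, this remains true after rounding the nodes $z_l$ and weights $w_l$ to multiples of $M^{-8}$. Set
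\[
\Psi(\bth)=\sum_l\frac{w_l}{z_l}\tilde R(z_l\bth).
\]
This rational function has degree $O(\ell^3)$ and size $\poly(\ell)$. As $\sum_lw_l/z_l=O(M^2)$, \eqref{Rerr} gives $\Psi-\log\varphi=O(M^{-2})$ on $\Omega$. Both claims follow, because $|\varphi|\le1$ and $|\log\varphi|\le M^2$.
\end{proof}

\section{Review of Known Tools}\label{review}
\emph{(T1) Algebra in fixed dimension} \cite{Collins,BPR}. For a fixed number of variables, quantifiers can be eliminated from a formula over the reals in polynomial time. Given finitely many polynomials, one can also compute in polynomial time a cylindrical decomposition on whose cells they have constant signs, with a description of every cell. Each cell lies over a cell of a decomposition in one variable fewer. It is the graph of a continuous function or a band between consecutive graphs, possibly unbounded.

\emph{(T2) Algebra over quadratic maps} \cite{GP}. Let $\bm Q:\RR^N\to\RR^k$ have rational components of degree at most two, and let $p$ be a rational polynomial in $k$ variables. For fixed $k$, one can compute in polynomial time a finite set that meets every connected component of $\{\bx:p(\bm Q(\bx))=0\}$. Each point has coordinates $f_i(\zeta)/f_0(\zeta)$, where $\zeta$ is a specified real root of a polynomial $f$, and $f,f_0,\dots,f_N$ are integer polynomials of polynomial size. By the standard bounds for algebraic numbers \cite{BPR}, the point has norm at most $2^{\poly(s)}$, and signs of polynomials in $\bm Q$ can be evaluated at it in polynomial time.

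\emph{(T3) Anti-concentration} \cite{CW}. If $U$ is a non-zero polynomial of degree at most $D$ in a non-degenerate Gaussian vector, then
\[
\PP(|U|\le\eta)\le CD\big(\eta/\sqrt{\EE U^2}\big)^{1/D}\qquad(\eta>0).
\]

\section{Proposed Scheme}\label{scheme}
As in IS, we change the Gaussian law and write $P$ as an explicit factor times an expectation $J\le1$. We then compute $J$ by Fourier inversion instead of sampling. The inversion is exponentially accurate, so the change of law only has to achieve $J\ge2^{-\poly(s)}$. We will see that scaling the variance always achieves this.

\subsection{Integration in fixed dimension}
Our integrands vary on exponentially small scales near curved sets, so a uniform grid is too expensive. We cut the domain where a high derivative changes sign. This device comes from the theory of smooth parametrizations and point counting \cite{Yomdin,BP,BNZ}.

\begin{proposition}\label{integrate}
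Fix $d$. Let $f,g_1,g_2$ be real semialgebraic functions of size at most $\ell$ on $[-2^\ell,2^\ell]^d$, with $|f|\le2^\ell$, $g_1\le\ell$ and $|g_2|\le2^\ell$. Then $\int fe^{g_1+\ii g_2}$ can be computed to within $2^{-\ell}$ in time polynomial in $\ell$.
\end{proposition}

\begin{proof}
Let $\ell'$ be a large constant multiple of $\ell$. Replace $e^{g_1}$ by zero where $g_1<-\ell'$, and by a Taylor polynomial in $g_1$ of degree $O(\ell')$ elsewhere. Next, with $T=2^\ell$, use
\[
e^{\ii g_2}=e^{-\ii T}+\ii\int_{-T}^Te^{\ii u}\one_{(u<g_2)}\,du .
\]
After rescaling and applying (T1), it suffices to prove the following for every fixed $d$. If $f:[0,1]^d\to[-1,1]$ is semialgebraic and $\omega$ is rational, then
\begin{equation}\label{basic}
\int_{[0,1]^d}f(\bx)e^{\ii\omega x_1}\,d\bx
\end{equation}
can be computed to within $4\cdot2^{-r}$ in time polynomial in $r\ge2$ and in the sizes of $f$ and $\omega$.

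\emph{Step 1: an interpolation rule.} Let $g:(0,1)\to[-1,1]$ be smooth with $g^{(r)}$ monotone, and put $D(u)=\min(u,1-u)$. On one side of $u$ we have $|g^{(r)}|\ge|g^{(r)}(u)|$. An $r$-th finite difference with step $h<D(u)/r$ on that side is at most $2^r$ in modulus, and it equals $h^r$ times a value of $g^{(r)}$. Therefore
\[
|g^{(r)}(u)|\le(2r/D(u))^r .
\]
Split $[2^{-r},1-2^{-r}]$ into $O(r)$ intervals $I$ with dyadic endpoints and $|I|\le\min_ID/16$. Interpolation at $r$ equally spaced points of $I$ has error at most $(r/8)^r/r!\le2^{-r}$. We obtain $O(r^2)$ rational nodes $u_l$ and functions $L_l$, independent of $g$, with
\begin{equation}\label{interp}
\int_0^1\Big|g(u)-\sum_lg(u_l)L_l(u)\Big|\,du\le3\cdot2^{-r}.
\end{equation}
Each $L_l$ is a Lagrange polynomial on one interval and zero elsewhere, and $|L_l|\le2^r$.

\emph{Step 2: cutting the cube.} Let $F(\bx,w)$ be the squarefree part of the product of the non-zero polynomials describing the graph of $f$. The graph has empty interior, so $F(\bx,f(\bx))=0$. The resultant of $F$ and $F_w=\partial F/\partial w$ with respect to $w$ is a non-zero polynomial in $\bx$. Compute a cylindrical decomposition adapted to this resultant and to the description of the graph. On each open cell of the cube, $f$ is continuous and is a simple root of $F$, so it is analytic. Implicit differentiation in $x=x_d$ gives $\partial_x^jf=G_j(\bx,f)/F_w(\bx,f)^{2j-1}$, where $G_1=-F_x$ and
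\[
G_{j+1}=F_w\big(F_w\,\partial_xG_j-F_x\,\partial_wG_j\big)-(2j-1)G_j\big(F_wF_{wx}-F_xF_{ww}\big).
\]
So $G_{r+1}$ has polynomial size. By (T1), the same is true of the part of each open cell on which $\partial_x^{r+1}f>0$.

Compute a second decomposition adapted to these parts and to the cells. Up to a null set, the cube is now a disjoint union of polynomially many open cells
\[
\{(\bx',x):\bx'\in E,\ a(\bx')<x<b(\bx')\}.
\]
On each of them, $g(\bx',u)=f(\bx',a+u(b-a))$ is smooth in $u$ with a monotone $r$-th derivative. The set $E$ and the functions $a,b$ have polynomial size. Replacing $g$ by its interpolant \eqref{interp} in every cell changes \eqref{basic} by at most $3\cdot2^{-r}$.

\emph{Step 3: induction on $d$.} If $d\ge2$, the result is a linear combination of polynomially many integrals \eqref{basic} in dimension $d-1$. Its coefficients are the rational numbers $\int L_l$, and its integrands are
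\[
\one_E(\bx')\,\big(b(\bx')-a(\bx')\big)\,g(\bx',u_l).
\]
Each integrand is bounded by one and has polynomial size by (T1). We compute these integrals separately, to polynomially many bits, by induction. The depth of the recursion is fixed, so the total time is polynomial.

If $d=1$, then $a$, $b$ and $g(u_l)$ are algebraic numbers of polynomial size, and root isolation approximates them to polynomially many bits. It remains to integrate polynomials against $e^{\ii\omega'u}$ for rational $\omega'$. We integrate by parts if $|\omega'|\ge1$ and use the Taylor series otherwise.
\end{proof}

\subsection{Smoothed probabilities}
Let $\bm\xi$ be independent of $\bX$, with independent coordinates of density $e^{-|x|}/2$.

\begin{proposition}\label{smooth}
Assume \eqref{normal}. Let $E\subset[-2^\ell,2^\ell]^k$ be semialgebraic, and let $g$ be an affine function with $g\le0$ on $E$, both of size at most $\ell$. Put $h=\one_Ee^g$. Then $\EE h(\bY+2^{-\ell}\bm\xi)$ can be computed to within $2^{-\ell}$ in time $s^C\poly(\ell)$.
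\end{proposition}

\begin{proof}
The characteristic function of $2^{-\ell}\bm\xi$ is $K(\bth)=\prod_j(1+4^{-\ell}\theta_j^2)^{-1}$, which is integrable. By Fourier inversion, the expectation equals
\[
(2\pi)^{-k}\int_E\int_{\RR^k}e^{g(\by)-\ii\bth^T\by}\varphi(\bth)K(\bth)\,d\bth\,d\by .
\]
The volume of $E$ and the integral of $K$ are $O(2^{k\ell})$. The integral of $K$ over $\|\bth\|_1>M$ is $O(2^{(k+1)\ell}/M)$. So replacing $\varphi$ by $\one_\Omega e^\Psi$ from Proposition~\ref{compress} costs $O(2^{(2k+1)\ell}/M)$. Take $\log_2M=(2k+2)\ell+O(1)$. What remains is an integral in dimension $2k$ of the type in Proposition~\ref{integrate}, with data of size $\poly(\ell)$.
\end{proof}

\subsection{Arbitrary forms}
The estimator of \cite{BAT} shrinks the variance to fit a small ellipsoid. Here we inflate the variance until the nearest part of the event is within one standard deviation. The likelihood ratio is then a function of one more quadratic form.

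\begin{theorem}\label{main}
For every fixed $k$, a deterministic algorithm computes the probability \eqref{P} to $n$ significant bits in time $\poly(s+n)$.
\end{theorem}

\begin{proof}
Translate so that $\bmu=\bm0$, and put $q_0(\bx)=\bx^T\bS_X^{-1}\bx$. Let $p_1,p_2,\dots$ be the polynomials describing $B$. The polynomial $p_i\circ\bq$ vanishes identically if and only if the equation $w\,p_i(\bq(\bx))=1$ has no solution $(\bx,w)$. We test this by (T2), and replace each such $p_i$ by zero in the description of $B$. This does not change the event. Let $p$ be the product of the remaining polynomials, and define
\[
S=\{\bx:\bq(\bx)\in B,\ p(\bq(\bx))\ne0\},\qquad S_\nu=S\cap\{q_0<\nu\}\quad(\nu=0,1,2,\dots).
\]
These sets are open, and $P=\PP(\bX\in S)$.

\emph{Step 1: locating the event.} Put $U_\nu=(q_0-\nu)\,(p\circ\bq)$. The set $S_\nu$ is a union of connected components of $\{U_\nu\ne0\}$. The latter set is homeomorphic to $\{(\bx,w):wU_\nu(\bx)=1\}$, to which (T2) applies with the quadratic map $(q_0,\bq,w)$. By evaluating signs at the computed points, we decide whether $S_\nu$ is empty in time $\poly(s')$, where $s'=s+\log(1+\nu)$.

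If $S_\nu$ is not empty, it contains a point $\bx^*$ with $\|\bx^*\|\le2^{\poly(s')}$ and $|U_\nu(\bx^*)|=1/|w^*|\ge2^{-\poly(s')}$. The gradient of $U_\nu$ is at most $2^{\poly(s')}$ within distance one of $\bx^*$. Hence $S_\nu$ contains a ball of radius $2^{-\poly(s')}$.

The same argument without the factor $q_0-\nu$ decides whether $S$ is empty, which is equivalent to $P=0$. If $S$ is not empty, the argument also shows that $\inf_Sq_0\le2^{\poly(s)}$. Doubling and bisection then find, in polynomial time, an integer $0\le\nu\le2^{\poly(s)}$ with
\[
S_\nu=\emptyset,\qquad S_{\nu+1}\ne\emptyset .
\]

\emph{Step 2: change of measure.} Let $\bX'$ be centered Gaussian with covariance $(\nu+1)\bS_X$, and let $\tau=\nu/(2\nu+2)$. The likelihood ratio of $\bX$ to $\bX'$ is $(\nu+1)^{N/2}e^{-\tau q_0}$, and $q_0\ge\nu$ on $S$. With $\bV=(V_0,\dots,V_k)=(q_0,\bq)(\bX')$, we get
\begin{equation}\label{change}
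P=(\nu+1)^{N/2}e^{-\tau\nu}J,\qquad
J=\EE\big[\one_{(\bV\in[\nu,\infty)\times B)}\,e^{-\tau(V_0-\nu)}\big].
\end{equation}
On $S_{\nu+1}$ the weight $e^{-\tau(q_0-\nu)}$ is at least $e^{-1/2}$, and the density of $\bX'$ is at least
\[
e^{-1/2}\big(2\pi(\nu+1)\big)^{-N/2}(\det\bS_X)^{-1/2}\ge2^{-\poly(s)} .
\]
Integrating over the ball from Step 1 gives $J\ge2^{-\poly(s)}$. So it suffices to compute $J$ to within $O(2^{-n'})$, where $n'=n+\poly(s)$.

\emph{Step 3: smoothing.} By Markov's inequality, there is an integer $T\le2^{\poly(s+n)}$ with $\PP(\|\bV\|_\infty>T-1)\le2^{-n'}$. Let $h$ be the function of $\bV$ in \eqref{change}, set to zero outside $[-T,T]^{k+1}$. On this box the polynomial $\hat p(\bm v)=(v_0-\nu)p(v_1,\dots,v_k)$ has a Lipschitz constant $\Lambda\le2^{\poly(s+n)}$ for the maximum norm.

Let $0<\eta<1$. Suppose that $\|\bV\|_\infty\le T-1$, $|\hat p(\bV)|>\Lambda\eta$ and $\|\bm u\|_\infty\le\eta$. Then $\hat p$ has no zero on the segment from $\bV$ to $\bV+\bm u$. Membership in $[\nu,\infty)\times B$ is therefore constant on it, and $|h(\bV+\bm u)-h(\bV)|\le\eta$. For every $0<\delta\le\eta^2$ this gives
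\begin{equation}\label{smootherr}
|J-\EE h(\bV+\delta\bm\xi)|\le2^{-n'}+\eta+(k+1)e^{-1/\eta}+\PP\big(|\hat p(\bV)|\le\Lambda\eta\big).
\end{equation}
Now $\hat p(\bV)=U_\nu(\bX')$ is a non-zero polynomial in $\bX'$ of degree $\poly(s)$. Its coefficients have a common denominator at most $2^{\poly(s)}$. By Wick's formula, the moments of $\bX'$ are integer polynomials in the covariances. So $\EE\hat p(\bV)^2$ is a positive rational number with denominator at most $2^{\poly(s)}$, and it is at least $2^{-\poly(s)}$. By (T3), some $\eta=2^{-\poly(s+n)}$ makes \eqref{smootherr} of order $2^{-n'}$.

Finally, center $\bV$ and divide it by a power of two so that \eqref{normal} holds. Proposition~\ref{smooth}, with $k+1$ forms and a large enough $\ell=\poly(s+n)$, computes $\EE h(\bV+\delta\bm\xi)$ to the required accuracy for some $\delta\le\eta^2$. Taking logarithms in \eqref{change} completes the proof.
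\end{proof}

\begin{remark}
Nothing is assumed about the most likely points of the event, and $\bq(\bX)$ need not have a density. Complex Gaussian vectors and Hermitian forms are covered by separating real and imaginary parts.
\end{remark}

\subsection{The joint left tail of positive forms}
In Theorem~\ref{main} the working precision is polynomial in $s$, so the exponent of $s$ depends on $k$. In the next two cases a much lower precision is enough.

\begin{theorem}\label{positive}
There is an absolute constant $C$ such that, for every fixed $k$, the following can be computed deterministically.
\begin{enumerate}
\item[(a)] For arbitrary quadratic polynomials, $\PP(q_j(\bX)\le0,\ j=1,\dots,k)$ to within an absolute error $2^{-n}$, in time $s^C\poly(n)$.
\item[(b)] For positive semi-definite matrices $\bS_j$ and thresholds $\gamma_j>0$,
\[
P=\PP\big(\bX^T\bS_j\bX\le\gamma_j,\ j=1,\dots,k\big)
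\]
to $n$ significant bits, in time $s^C\poly\big(n+\log(N+\rho)\big)$, where $\rho=\bmu^T\bS_X^{-1}\bmu$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We prove the claim for the more general quantity
\begin{equation}\label{weighted}
J=\EE\prod_je^{t_jq_j(\bX)}\one_{(q_j(\bX)\le0)},
\end{equation}
where the rational numbers $t_j\ge0$ are part of the input. A constant $q_j$ contributes an explicit factor in $[0,1]$. Center each of the others and scale it by a power of two to obtain $Y_j$ with variance in $[1/4,1]$. Its factor is $h_j(Y_j)$, where $h_j(y)=e^{\tau_j(y-\beta_j)}\one_{(y\le\beta_j)}$ and $\tau_j\ge0$. By (T3), $Y_j$ falls in any interval of length $\eta$ with probability $O(\sqrt\eta)$. Since $h_j$ has total variation at most two, Fubini's theorem gives
\begin{equation}\label{shift}
\EE\sup_{|u|\le\eta}|h_j(Y_j+u)-h_j(Y_j)|=O(\sqrt\eta).
\end{equation}

Let $T=2^{2n+O(1)}$, and note that $\PP(|Y_j|>T)\le T^{-2}$. Each of the following operations changes $J$ by $O(T^{-1/2})$.
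\begin{itemize}
\item If $\beta_j<-T$, return zero. If $\beta_j>T$, extract the factor $e^{\tau_j(T-\beta_j)}$ and replace $\beta_j$ by $T$.
\item Replace $\tau_j$ by $\min(\tau_j,T^2)$, rounded down to a multiple of $T^{-2}$. This changes $h_j(y)$ by $O(1/T)$ when $|y|\le T$ and $|y-\beta_j|\ge1/T$.
\item Round $\beta_j$ to a multiple of $1/T$, and add a noise $\delta\bm\xi$ with $\delta\le T^{-2}$ to $\bY$. Here we use \eqref{shift}.
\item Set the product of the $h_j$ to zero unless all its arguments lie in $[-T,T]$.
\end{itemize}
The resulting weight has size $O(n)$, so Proposition~\ref{smooth} applies with $\ell=O(n)$.

(b) Put $Q_j(\bx)=\bx^T\bS_j\bx/\gamma_j$ and $q_j=Q_j-1$. For $\bt\ge\bm0$, let $\Phi(\bt)=\EE e^{-\bt^T\bq(\bX)}$. Tilting the law of $\bX$ by $e^{-\bt^T\bq}$ gives the Gaussian law with
\[
\bS_{\bt}=\Big(\bS_X^{-1}+2\sum_jt_j\bS_j/\gamma_j\Big)^{-1},\qquad\bmu_{\bt}=\bS_{\bt}\bS_X^{-1}\bmu .
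\]
We have $P=\Phi(\bt)J$, where $J$ is \eqref{weighted} under the tilted law. We need a tilt for which $J$ is not too small.

By Pr\'ekopa's theorem \cite{Prekopa}, $F(\by)=\PP(Q_j(\bX)\le y_j\text{ for all }j)$ is log-concave on $(0,\infty)^k$. It is also positive and non-decreasing in each variable. So there is $\bm a\ge\bm0$ with
\begin{equation}\label{tangent}
F(\by)\le P\,e^{\bm a^T(\by-\bm1)}.
\end{equation}
By convexity of the squared Mahalanobis norm, the density of $\bX$ satisfies $f_{\bX}(\bx/2)\ge e^{-\rho/4}f_{\bX}(\bx)$. Hence $F(\bm1/4)\ge2^{-N}e^{-\rho/4}P$, and \eqref{tangent} gives $\|\bm a\|_1\le N+\rho$. Put $\Gamma=1+N+\rho$. Then $\bt=\bm a+\bm1$ lies in $[1,\Gamma]^k$, and by \eqref{tangent},
\[
\Phi(\bt)=e^{\|\bt\|_1}\Big(\prod_jt_j\Big)\int_{(0,\infty)^k}e^{-\bt^T\by}F(\by)\,d\by\le(e\Gamma)^kP .
\]
The function
\[
\log\Phi(\bt)=\|\bt\|_1+\tfrac12\log\frac{\det\bS_{\bt}}{\det\bS_X}+\tfrac12\big(\bmu_{\bt}^T\bS_{\bt}^{-1}\bmu_{\bt}-\rho\big)
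\]
is convex. Its gradient is rational at rational points and is bounded by $2^{O(s^C)}$ on $[1,\Gamma]^k$. The ellipsoid method \cite{GLS} finds, in time $O(s^C)$, a rational $\bt$ in this box at which $\log\Phi$ is within one of its minimum over the box. For that tilt, $J\ge e^{-1}(e\Gamma)^{-k}$. It remains to compute \eqref{weighted} with $n+O(\log\Gamma)$ bits of absolute accuracy.
\end{proof}

\section{Applications and Limits}\label{apps}
\subsection{Outage probabilities and volumes}
Let $\bm H$ be an $r\times N$ complex Gaussian channel matrix, with any rational mean and any non-singular rational covariance among the real and imaginary parts of its entries. The matrix $\bm H\bm H^*$ consists of $r^2$ real quadratic forms. For rational $c$ and $\gamma$, the outage event $\det(\bm I+c\bm H\bm H^*)\le\gamma$ is semialgebraic in these forms. So are the events that an eigenvalue or the condition number of $\bm H\bm H^*$ exceeds $\gamma$. For fixed $r$, Theorem~\ref{main} computes all these probabilities in time polynomial in the input length and the number of digits. No Kronecker structure is needed.

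\begin{corollary}
For fixed $k$ and a rational radius $a>0$ given in the input, the volume of $\{\bx\in\RR^N:\|\bx\|\le a,\ \bq(\bx)\in B\}$ can be computed to $n$ significant bits in deterministic time $\poly(s+n)$. In particular, this holds for an intersection of $k$ ellipsoids with rational data.
\end{corollary}

\begin{proof}
Let $\bX$ be centered with covariance $2^na^2\bm I$. On the ball, its log-density is within $2^{-n-1}$ of a known constant. Apply Theorem~\ref{main} with $n+1$ bits and the additional form $\|\bx\|^2$. A ball containing a given rational ellipsoid can be found in polynomial time.
\end{proof}

\subsection{Dependence on the number of forms}
The Exponential Time Hypothesis (ETH) states that, for some $\epsilon>0$, 3-SAT on $m$ variables cannot be solved in time $O(2^{\epsilon m})$. By the sparsification lemma \cite{IPZ} and the textbook reduction, it implies the same statement for Subset Sum with $m$ positive integers of $O(m)$ bits. We split such an instance into blocks, as is usual for $k$-SUM \cite{PW}.

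\begin{proposition}\label{hard}
Assume ETH. There is $c>0$ such that, for every large $k$, the following holds for $P=\PP(q_j(\bX)\le0,\ j=1,\dots,k)$ with $\bX$ standard Gaussian. No deterministic algorithm decides whether $P>0$ in time $O(s^{ck})$, and none computes $P$ to within $2^{-n}$ in time $O((s+n)^{ck})$.
\end{proposition}

\begin{proof}
Take a Subset Sum instance with $m$ items, total $A$ and target $b\le A$. Split the items evenly into $\kappa=\lfloor(k-2)/5\rfloor$ blocks. List the subset sums of block $j$ as $a_{j1},\dots,a_{jL}$, with $L=2^{\lceil m/\kappa\rceil}$ and repetitions allowed. Put $\eta=(10^4\kappa AL^2)^{-1}$. In the variables $x_{ji}$ and $t_j$, impose
\[
\Big|\sum_ix_{ji}^2-1\Big|\le\eta,\qquad
\Big|\sum_ii\,x_{ji}^2-t_j\Big|\le\eta,\qquad
\sum_ii^2x_{ji}^2-t_j^2\le\eta
\]
for each $j$, together with $|\sum_{j,i}a_{ji}x_{ji}^2-b|\le1/4$. These are $5\kappa+2\le k$ quadratic inequalities, and we repeat one of them if necessary to have exactly $k$.

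Suppose that they have a solution. The law on $\{1,\dots,L\}$ proportional to $x_{ji}^2$ then has variance at most $64L^2\eta$. By Chebyshev's inequality, it puts mass at least $1-256L^2\eta$ on one index $i_j$. So $\sum_ia_{ji}x_{ji}^2$ is within $257AL^2\eta$ of $a_{ji_j}$. It follows that $|\sum_ja_{ji_j}-b|<1$, and hence $\sum_ja_{ji_j}=b$.

Conversely, suppose that $\sum_ja_{ji_j}=b$. The point with $x_{ji}=\one_{(i=i_j)}$ and $t_j=i_j$ has norm $O(L)$, and the inequalities hold on a ball of radius $2^{-O(m)}$ about it. Thus $P\ge2^{-O(mL^2)}$.

Here $s=O(mL^2)$, and $n=O(mL^2)$ bits distinguish the two cases. For large $k$, either algorithm would therefore solve Subset Sum in time $\poly(m)2^{12cm}$. This contradicts ETH if $c$ is small.
\end{proof}

\section{Conclusion}
For rational data and a fixed number of Gaussian quadratic forms, the probability of every semialgebraic event can be computed deterministically in time polynomial in the input length and the number of significant digits. The proof combines a short expression for the joint characteristic function, exponentially accurate integration in fixed dimension, and a change of variance. Our exponent comes from repeated cylindrical decompositions and is far above the linear lower bound of Proposition~\ref{hard}. Whether time $(s+n)^{O(k)}$ is possible remains open.

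\end{document}
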